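\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{An Exact Small-Gain Theorem for $k$-Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive an input--output criterion for $k$-contraction of a finite-dimensional, nonlinear and possibly time-varying feedback loop, such as a generalized Lurie system. It uses a single finite function~$S$ that bounds the rate at which the linearized open loop expands volumes of signals. For a linear time-invariant block, $S$ is obtained from the poles and the Bode magnitude plot. We bound the growth rate of closed-loop $k$-volumes in terms of~$S$. If $S$ is nondecreasing, convex on a logarithmic scale, and lies between two powers at infinity, then for every~$k$ this bound is the exact worst case, and is approached by linear periodic loops. If the gain curve is $O(1/\omega)$ and rolls off no faster than a certain second-order filter, the bound is given by the closed-loop pole of one scalar minimum-phase system. This yields a frequency-domain test that needs neither compound matrices nor a metric. We apply the results to a biochemical circuit with nonlinear dissipation and a dynamic regulator of bounded gain and arbitrary order.
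\end{abstract}

\section{Introduction}

Contraction theory~\cite{LS} deduces global properties of a nonlinear system from the decay of lengths under its variational equation. A system with several equilibria cannot contract lengths, but it may still contract areas or higher-dimensional volumes. This observation goes back to Smith~\cite{Smith} and to Li and Muldowney~\cite{LM}, who used area contraction to prove convergence to equilibria. It was developed into the theory of $k$-contraction by Wu et al.~\cite{WKM}.

For $k=1$, a feedback loop can be analyzed using the small-gain theorem~\cite{Zames}. Each block is summarized by its gain, the gains multiply, and the threshold for their product is one. The internal structure of the blocks plays no role, and the threshold cannot be improved.

The available conditions for $k>1$ are of a different nature. Ofir, Ovseevich and Margaliot~\cite{OOM} treated Lurie systems using a Riccati inequality with compound matrices. Ofir, Slotine and Margaliot~\cite{OSM} extended this to a \emph{generalized Lurie system}~(GLS), in which a nonlinear plant is closed by a memoryless nonlinearity. Their test requires a suitable state-dependent metric. The small-gain conditions in~\cite{Angeli,OBM} address $k=2$, and split the second compound into three parts, one of which involves both sub-systems. Compound-free matrix inequalities are given in~\cite{Cecilia}, and a necessary and sufficient metric condition for a given autonomous system on a compact set is given in~\cite{MP}. In the frequency domain, the criteria in~\cite{Smith,MFS} impose a circle condition along an entire shifted imaginary axis, and those in~\cite{Anikushin} use the transfer operator of the compound system.

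Here, we ask what can be concluded about $k$-contraction from gain information alone, when the loop gain exceeds one. The peak gain is then not enough, as it also matters \emph{how many} independent signals per unit time are amplified. We record this in a scalar function~$\chi$, called the characteristic, computed after weighting all signals by~$e^{\alpha t}$. It can often be bounded using a \emph{gain profile}~$(h,\gamma)$, where $h$ measures the open-loop instability and $\gamma$ plays the role of a Bode magnitude plot sorted in decreasing order. Profiles are defined for nonlinear blocks as well. In a series connection the numbers~$h$ add and the curves~$\gamma$ multiply.

We obtain three results.
\begin{enumerate}
\item If $\chi\le S$ with $S$ finite, then closed-loop $k$-volumes grow at a rate of at most $\Psi(S)-k\alpha$. The number~$\Psi(S)$ is the value of a linear program in the complex plane that depends only on~$S$ (Thm.~\ref{thm:main}).
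\item If $S$ is also nondecreasing, convex in $\log r$, and lies between two powers at infinity, then $\Psi(S)-k\alpha$ is the \emph{exact} worst case for every~$k$, over all time-varying loops of any dimension with $\chi\le S$ (Thm.~\ref{thm:exact}).
\item If $S$ comes from a profile with $\gamma(\omega)=O(1/\omega)$ and $(\omega^2+h^2)\gamma(\omega)$ nondecreasing, then $\Psi(S)<k\alpha$ holds iff $k\alpha>h$ and
\be\label{eq:intro}
\frac2\pi\int_0^\infty\frac{k\alpha}{k^2\alpha^2+\omega^2}\log\gamma(\omega)\,d\omega<\log\frac{k\alpha-h}{k\alpha+h}
\ee
(Thm.~\ref{thm:formula}). For $h=0$, the peak gain of the small-gain theorem is thus replaced by a weighted geometric mean of the gain.
\end{enumerate}
To the best of our knowledge, this is the first criterion for $k$-contraction with $k>1$ that is shown to be optimal for given gain curves. Optimality refers to this information. A state-space test can exploit phase and structure that $\chi$ ignores, and we do not claim that our criterion contains those in~\cite{OOM,OSM}.

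The proofs use several classical ideas. Making a Lyapunov exponent subharmonic in a complex parameter is Herman's method~\cite{Herman} (see also~\cite{AB}). Our estimate for its circular means is related to Bode's integral and its time-varying version~\cite{Iglesias}. Formula~\eqref{eq:intro} is derived using Baernstein's star function~\cite{Baernstein} and a comparison with a circularly symmetric domain, in the manner of~\cite{GL,ES}. A conformal map built from a decreasing rearrangement also appears in~\cite{Gross}.

We write $a_+:=\max\{a,0\}$ and $\log^+a:=(\log a)_+$. The Euclidean norm is~$|\cdot|$, operator and $L_2$ norms are~$\|\cdot\|$, and $\sigma_1(M)\ge\sigma_2(M)\ge\dots$ are the singular values of~$M$. The symbol~$\oplus$ denotes an orthogonal direct sum.

\section{Preliminaries}

\subsection{$k$-contraction}
The $k$th exterior power of a matrix or a Hilbert space operator~$M$ is denoted by~$M^{(k)}$. For a matrix this is the $k$-multiplicative compound, and $\|M^{(k)}\|=\sigma_1(M)\cdots\sigma_k(M)$.

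Consider a differential equation of dimension at least~$k$. Let $X$ be the transition matrix of its variational equation along a trajectory segment of duration~$T$. Define
\[
\Lambda_k:=\limsup_{T\to\infty}T^{-1}\sup\log\|X^{(k)}\|,
\]
where the supremum is over all such segments in the state space. We call the system \emph{$k$-contracting} if $\Lambda_k<0$. When the Jacobian is bounded, this is equivalent to $\|X^{(k)}\|\le ce^{-\eta T}$ for all segments and some $c,\eta>0$, which is the estimate provided by the metric test in~\cite{OSM}.

\subsection{The volume gain of an operator}
For a bounded operator~$M$ between Hilbert spaces, let
\[
\V(M):=\sup_{j\ge0}\log\|M^{(j)}\|\in[0,\infty],\qquad \|M^{(0)}\|:=1.
\]
Then $\V(M)=0$ if $\|M\|\le1$, and
\be\label{eq:Vrules}
\V(M_1M_2)\le\V(M_1)+\V(M_2),\qquad \V(M_1\oplus M_2)=\V(M_1)+\V(M_2).
\ee
If $R$ has finite rank~$q$ then
\be\label{eq:rank}
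\V(M+R)\le\V(M)+q\log(1+\|R\|).
\ee
Indeed, factor $R=R_1R_2$ through $\CC^q$ with $\|R_i\|^2=\|R\|$, and apply~\eqref{eq:Vrules} to
$M+R=\begin{bmatrix}I&R_1\end{bmatrix}(M\oplus I_q)\begin{bmatrix}I\\R_2\end{bmatrix}$.
If $M$ is compact then $\V(M)=\sum_j\log^+\sigma_j(M)$. If, in addition, it maps a space to itself, then by Weyl's inequality~\cite[Ch.~II]{GK} its eigenvalues, counted with algebraic multiplicity, satisfy
\be\label{eq:weyl}
\sum_j\log^+|\lambda_j(M)|\le\V(M).
\ee

\subsection{Subharmonic functions}
We refer to~\cite{Ransford} for the basic facts. For a subharmonic function~$p$ on~$\CC$, the circular mean
$\bar p(r):=\frac1{2\pi}\int_0^{2\pi}p(re^{i\theta})\,d\theta$
is nondecreasing and convex in $\log r$. If $p\ge0$ then Poisson's formula gives
\be\label{eq:poisson}
p(z)\le\frac{r+|z|}{r-|z|}\,\bar p(r),\qquad |z|<r.
\ee

\begin{Lemma}\label{lem:compact}\cite[Thm.~4.1.9]{Hormander}
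A sequence of subharmonic functions on~$\CC$ that is locally uniformly bounded above either tends to~$-\infty$ locally uniformly, or has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function. If subharmonic functions satisfy $p_j\to p$ in $L^1_{\rm loc}$, then $\limsup_j\max_Ep_j\le\max_Ep$ for every compact set~$E$.
\end{Lemma}

In the latter case also $\bar p_j\to\bar p$ locally uniformly on $(0,\infty)$, since these are monotone functions that converge in the mean to a continuous limit.

\begin{Lemma}\label{lem:star}\cite[Thm.~A]{Baernstein}
If $p$ is subharmonic on~$\CC$ then
\[
p^\star(\tau+i\theta):=\frac1{2\pi}\sup\Big\{\int_Ep(e^{\tau+i\varphi})\,d\varphi\;:\;E\subseteq[0,2\pi],\ |E|=2\theta\Big\}
\]
is continuous for $0\le\theta\le\pi$ and subharmonic for $0<\theta<\pi$.
\end{Lemma}

\section{Feedback loops and gain profiles}

\subsection{The characteristic of a block}
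A \emph{block} is a system
\[
\dot x=f(t,x,u),\qquad y=g(t,x,u),\qquad x\in\R^n,
\]
where $f,g$ and their derivatives with respect to $(x,u)$ are continuous. A memoryless function is a block with $n=0$. We consider trajectories with continuous inputs. These may be restricted to given sets of states and inputs, provided that the sets contain the signals that occur in the interconnection under study.

An \emph{open loop} is a block with $\dim u=\dim y$ and no feedthrough, i.e., $g$ does not depend on~$u$. Its \emph{closed loop} is obtained by setting $u=y$. For the GLS $\dot x=f(x,u)$, $y=g(x)$, $u=-\Phi(y)$, the open loop is the plant followed by~$-\Phi$. The same description applies if $\Phi$ is replaced by a dynamical system.

Fix a \emph{rate} $\alpha\in\R$. Along a trajectory of a block on $[t_0,t_0+T]$, consider the shifted variational system
\be\label{eq:var}
\dot\xi=(A(t)+\alpha I)\xi+B(t)v,\qquad w=C(t)\xi+D(t)v,
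\ee
where $A,B,C,D$ are $\frac{\partial f}{\partial x},\frac{\partial f}{\partial u},\frac{\partial g}{\partial x},\frac{\partial g}{\partial u}$. For $r>0$, define an operator on $\R^n\oplus L_2$ by
\[
M_r:\ (\xi(t_0),v)\mapsto(\xi(t_0+T),\,rw).
\]
Complexifying $M_r$ does not change $\V(M_r)$, and we do so when convenient.

\begin{Definition}
The \emph{characteristic} of the block at rate~$\alpha$ is
\[
\chi(r):=\limsup_{T\to\infty}T^{-1}\sup\V(M_r),
\]
where the supremum is over all trajectory segments of duration~$T$. Let $h\ge0$, and let $\gamma:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. The block has \emph{gain profile}~$(h,\gamma)$ if
\[
\chi(r)\le S_{h,\gamma}(r):=h+\frac1\pi\int_0^\infty\log^+\big(r\gamma(\omega)\big)\,d\omega\quad\text{for all }r>0.
\]
\end{Definition}

The function $\chi$ is nondecreasing. It does not depend on the metric: replacing $\xi$ by $\Theta\xi$, with $\Theta$ and $\Theta^{-1}$ bounded, changes $\V(M_r)$ by a bounded amount. If the time interval is split in two then $M_r$ is the product of the two corresponding operators, each augmented by an identity. Hence $\V(M_r)$ is \emph{subadditive in time}. In particular, $\chi$ is finite for any block with bounded Jacobians and no feedthrough, because $M_r$ then has a bounded Hilbert--Schmidt norm on intervals of length at most one.

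\subsection{Computing gain profiles}
We say that a block has \emph{gain~$\ell$ at rate~$\alpha$} if there is a $C^1$ matrix $\Theta(t,x)$, with $\Theta$ and $\Theta^{-1}$ bounded, such that
$\frac{d}{dt}|\Theta\xi|^2\le|v|^2-\ell^{-2}|w|^2$
along~\eqref{eq:var}. A memoryless block with $\|\partial g/\partial u\|\le\ell$ has gain~$\ell$ at every rate.

For a linear time-invariant~(LTI) block with $G(s)=C(sI-A)^{-1}B$, the \emph{sorted gain}~$\gamma^*$ is the nonincreasing function on $(0,\infty)$ such that
\[
|\{\omega>0:\gamma^*(\omega)>c\}|=\sum_j|\{\omega>0:\sigma_j(G(i\omega-\alpha))>c\}|\quad\text{for all }c>0.
\]

\begin{Proposition}\label{prop:rules}
Fix a rate~$\alpha$.
\begin{enumerate}
\item[(i)] Two blocks placed side by side have $\chi\le\chi_1+\chi_2$. Their series connection has $\chi(r_1r_2)\le\chi_1(r_1)+\chi_2(r_2)$. If the blocks have profiles $(h_i,\gamma_i)$ then the series connection has profile $(h_1+h_2,\gamma_1\gamma_2)$.
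\item[(ii)] A block with gain~$\ell$ at rate~$\alpha$ has profile $(0,\ell)$.
\item[(iii)] An LTI block $(A,B,C)$ has profile $(h,\gamma)$, where $h=\sum_i(\re\lambda_i(A)+\alpha)_+$ and $\gamma$ is any positive, continuous, nonincreasing majorant of~$\gamma^*$.
\item[(iv)] The scalar block $\dot x=-d(t,x)+u$, $y=x$, with $\partial d/\partial x\ge c$, has profile $h=(\alpha-c)_+$, $\gamma(\omega)=(\omega^2+(\alpha-c)^2)^{-1/2}$.
\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
(i) The first claim follows from~\eqref{eq:Vrules}. In a series connection, multiply the state of the second block by~$r_1$, which does not affect~$\chi$. Then $M_{r_1r_2}$ is the product of the operators $M_{r_1}$ and $M_{r_2}$ of the two blocks, each augmented by an identity. This proves the second claim.

For the third, given~$r$, it is enough to find $r_1r_2=r$ such that $\log(r_1\gamma_1)$ and $\log(r_2\gamma_2)$ never have opposite signs. Take $r_1=1/\gamma_1(\omega_0)$, where $r\gamma_1(\omega_0)\gamma_2(\omega_0)=1$. If $r\gamma_1\gamma_2$ is everywhere below [above] one, use the limit $\omega_0\to0$ [$\omega_0\to\infty$].

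(ii) Integrating the dissipation inequality gives $\|M_{1/\ell}\|\le1$ in the coordinates $\Theta\xi$. Thus $\chi(r)=0$ for $r\le1/\ell$, whereas $S_{0,\ell}(r)=\infty$ for $r>1/\ell$.

(iii) Absorb $\alpha$ into~$A$. Fix $r$, let $T\ge1$, and set $\omega_l:=(2\pi l+\varphi)/T$, $l\in\mathbb Z$. For all but finitely many $\varphi\in[0,2\pi]$, no $i\omega_l$ is an eigenvalue of~$A$. Let $v_l$ be the coefficients of~$v$ in the orthonormal basis $T^{-1/2}e^{i\omega_lt}$ of $L_2[0,T]$. The solution with $\xi(T)=e^{i\varphi}\xi(0)$ has initial value
\[
Ev:=T^{-1/2}\sum_l(i\omega_lI-A)^{-1}Bv_l,
\]
and its output $G_\varphi v$ has coefficients $G(i\omega_l)v_l$. Any other solution differs from it by some $e^{At}a$. Hence $M_r$ is the composition of the three maps
\begin{gather*}
(\xi_0,v)\mapsto(\xi_0-Ev,\,Ev,\,v),\qquad (a,b,v)\mapsto(a,\,b,\,rG_\varphi v),\\
(a,b,w)\mapsto(e^{i\varphi}b,\,w)+Za,\qquad\text{where } Za:=(e^{AT}a,\,rCe^{A\,\cdot}a).
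\end{gather*}
By~\eqref{eq:rank}, the first has $\V\le n\log(1+\sqrt2\|E\|)$. The Jordan form gives $\|E\|\le\mathrm{const}\cdot T^n\delta(\varphi)^{-n}$, where $\delta(\varphi):=\min_i\operatorname{dist}(\varphi-T\im\lambda_i(A),2\pi\mathbb Z)$. So the average of this term over~$\varphi$ is $O(\log T)$.

The second map has $\V=\sum_l\V(rG(i\omega_l))$. Its average over~$\varphi$ is
\[
\frac T{2\pi}\int_{-\infty}^\infty\V(rG(i\omega))\,d\omega=\frac T\pi\int_0^\infty\log^+(r\gamma^*(\omega))\,d\omega.
\]
The third has $\V=\frac12\log\det(I+Z^*Z)$. This is at most $hT+O(\log T)$, by Hadamard's inequality in a Jordan basis of~$A$. Since $M_r$ does not depend on~$\varphi$, adding the three averages proves~(iii).

(iv) Along a trajectory write $\partial d/\partial x=c+b(t)$, with $b\ge0$. Let $M_r(\zeta)$ be the operator of $\dot\xi=(\alpha-c-\zeta b(t))\xi+v$, $w=\xi$. It is entire in~$\zeta$ and bounded for $\re\zeta\ge0$. For imaginary~$\zeta$, multiplying $\xi,v,w$ by the unimodular function $\exp(\zeta\int_{t_0}^tb)$ shows that $\|M_r(\zeta)^{(j)}\|=\|M_r(0)^{(j)}\|$. By the Phragm\'en--Lindel\"of principle, $\|M_r(1)^{(j)}\|\le\|M_r(0)^{(j)}\|$ for all~$j$. Now apply~(iii) to $1/(s+c)$.
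\end{IEEEproof}

\section{Main results}

Let $S:(0,\infty)\to[0,\infty)$. Call a function $p$ \emph{admissible} if it is subharmonic on~$\CC$, $p\ge0$, and $\bar p\le S$. Define
\[
\Psi(S):=\sup\{p(1):p\text{ is admissible}\}.
\]
The objective and all the constraints are linear in~$p$. By~\eqref{eq:poisson},
\be\label{eq:simple}
\Psi(S)\le\frac{r+1}{r-1}S(r)\quad\text{for all }r>1.
\ee

\subsection{A small-gain theorem}

\begin{Theorem}\label{thm:main}
Suppose that the characteristic of an open loop at rate~$\alpha$ satisfies $\chi\le S$, with $S$ finite. Then the closed loop satisfies
\be\label{eq:main}
\limsup_{T\to\infty}T^{-1}\sup\V(e^{\alpha T}X)\le\Psi(S).
\ee
Consequently, $\Lambda_k\le\Psi(S)-k\alpha$ for every~$k$, and the closed loop is $k$-contracting if $\Psi(S)<k\alpha$.
\end{Theorem}

The proof is based on closing the variational loop with a complex gain.

\begin{Lemma}\label{lem:jensen}
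For every closed-loop trajectory segment of duration~$T$ there is a subharmonic function $p\ge0$ on~$\CC$ such that $p(1)=\V(e^{\alpha T}X)$ and $\bar p(r)\le\V(M_r)$ for all $r>0$.
\end{Lemma}

\begin{IEEEproof}
For $z\in\CC$, let $X_z$ be the transition matrix of $A+\alpha I+zBC$ over the segment, so $X_1=e^{\alpha T}X$. Write
\[
M_r=\begin{bmatrix}X_0&\mathcal B\\r\mathcal C&r\mathcal D\end{bmatrix}.
\]
As there is no feedthrough, $\mathcal D$ is a Volterra integral operator with a bounded kernel. It is compact and quasinilpotent, and
$X_z=X_0+z\mathcal B(I-z\mathcal D)^{-1}\mathcal C$.

Choose an orthogonal matrix~$Q$ such that $QX_1$ is symmetric and positive definite. Let $\Delta(s,z):=\det(I-sQX_z)$, an entire function, and define
\[
p(z):=\sum_{j=1}^n\log^+|\lambda_j(QX_z)|=\frac1{2\pi}\int_0^{2\pi}\log|\Delta(e^{i\varphi},z)|\,d\varphi.
\]
The first expression shows that $p$ is continuous and nonnegative, with $p(1)=\V(X_1)$. The second, which is Jensen's formula, shows that $p$ is subharmonic. Let $\Delta_\varphi(\zeta):=\Delta(\zeta e^{i\varphi},\zeta r)$. A change of variables on the torus gives
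\be\label{eq:torus}
\bar p(r)=\frac1{2\pi}\int_0^{2\pi}\Big(\frac1{2\pi}\int_0^{2\pi}\log|\Delta_\varphi(e^{i\theta})|\,d\theta\Big)d\varphi.
\ee

The compact operator $N:=(e^{i\varphi}Q\oplus I)M_r$ is a finite-rank perturbation of the quasinilpotent operator $N_0:=0\oplus r\mathcal D$. Taking a Schur complement gives
\[
\det\big((I-\zeta N)(I-\zeta N_0)^{-1}\big)=\det(I-\zeta e^{i\varphi}QX_{\zeta r})=\Delta_\varphi(\zeta).
\]
By the Weinstein--Aronszajn formula~\cite[Sec.~IV.6]{Kato}, the order of this determinant at $\zeta\ne0$ is the algebraic multiplicity of $1/\zeta$ for~$N$, minus that for~$N_0$. The latter is zero. Since $\Delta_\varphi(0)=1$, Jensen's formula shows that the inner mean in~\eqref{eq:torus} equals $\sum_j\log^+|\lambda_j(N)|$. By~\eqref{eq:weyl}, this is at most $\V(N)=\V(M_r)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
Choose segments of durations $T_j\to\infty$ along which $T_j^{-1}\V(e^{\alpha T_j}X)$ tends to the left-hand side of~\eqref{eq:main}. Let $p_j$ be the functions in Lemma~\ref{lem:jensen}, divided by~$T_j$. Then $p_j\ge0$ and $\limsup_j\bar p_j(r)\le S(r)$ for every~$r$. By~\eqref{eq:poisson}, the $p_j$ are locally uniformly bounded. By Lemma~\ref{lem:compact}, a subsequence converges to an admissible~$p$, and $\lim p_j(1)\le p(1)\le\Psi(S)$. This proves~\eqref{eq:main}. Finally, $\log\|X^{(k)}\|\le\V(e^{\alpha T}X)-k\alpha T$.
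\end{IEEEproof}

\begin{Remark}
If $\chi$ is finite and the open loop has gain $\ell<1$ at a rate $\alpha>0$, then~\eqref{eq:simple} with $r=1/\ell$ gives $\Psi(\chi)=0$, so $\Lambda_1\le-\alpha$. This is the small-gain theorem for standard contraction. For a time-invariant loop and $\alpha>0$, combining~\eqref{eq:main} with the Douady--Oesterl\'e theorem~\cite{DO} shows that every compact invariant set has Hausdorff dimension at most $\Psi(S)/\alpha$.
\end{Remark}

\subsection{Exactness}
The proof of Thm.~\ref{thm:main} retains very little about the system, and it treats all values of~$k$ at once. The next result shows that nothing is lost.

\begin{Theorem}\label{thm:exact}
Let $S:(0,\infty)\to[0,\infty)$ be nondecreasing and convex in $\log r$, with $r^{\rho_1}\le S(r)\le r^{\rho_2}$ for some $\rho_2>\rho_1>0$ and all large~$r$. Fix $\alpha\in\R$ and $k\ge1$. Then
\[
\sup\Lambda_k=\Psi(S)-k\alpha,
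\]
where the supremum is over all open loops, with any numbers of states and inputs, whose characteristic at rate~$\alpha$ satisfies $\chi\le S$. The supremum does not change if it is restricted to real linear loops with smooth periodic coefficients.
\end{Theorem}

Thus, $\Psi(S)<k\alpha$ is necessary and sufficient for all these loops to be $k$-contracting with a common exponential rate. We first reduce admissible functions to polynomials. If $S(0+)=0$, let $r_0\ge0$ be the largest zero of~$S$, with $r_0:=0$ if there is none.

\begin{Lemma}\label{lem:poly}
Let $S$ be as in Thm.~\ref{thm:exact}, and fix $\varepsilon>0$. There are a nonconstant real polynomial~$P$ and $q>0$ such that $q^{-1}\log^+|P|$ is admissible and $q^{-1}\log|P(1)|>\Psi(S)-\varepsilon$.
\end{Lemma}

\begin{IEEEproof}
Let $p$ be admissible. We modify it in two steps, each decreasing $p(1)$ by an arbitrarily small amount.

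\emph{Step 1: logarithmic growth.} Let $s_j:=S(4^j)$. We claim that for some $C_0$ we have $s_{j+1}\le C_0(s_j-s_{j-1})$ for infinitely many $j>0$. Otherwise, the ratios $q_j:=s_j/s_{j-1}$ satisfy $(1-1/q_j)/q_{j+1}\to0$. For large~$j$, the inequality $q_j\ge2^{\rho_1}$ then implies $q_{j+1}\ge4^{\rho_2+1}$. The lower bound on~$S$ gives $q_j\ge2^{\rho_1}$ infinitely often. By induction $q_j\ge4^{\rho_2+1}$ for all large~$j$, and this contradicts the upper bound.

For such an index~$j$ let $R:=4^j$ and $l_R(z):=3S(4R)\log_2(|z|/R)$. By~\eqref{eq:poisson}, $p\le l_R$ on $|z|=2R$. Hence the function $p_R$ that equals $\max\{p,l_R\}$ for $|z|<2R$, and $l_R$ elsewhere, is subharmonic and nonnegative. It coincides with $p$ for $|z|\le R$. For $r\ge R$, convexity gives $S(r)\ge(s_j-s_{j-1})\log_4(r/R)$, so $\bar p_R\le(1+6C_0)S$. Also, $\bar p_R\le S$ outside a bounded interval that starts at~$R$.

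Average $J$ such functions whose exceptional intervals are disjoint, and divide by $1+6C_0/J$. The result is admissible. Taking $J$ large, we may assume that $p(z)=c\log|z|+c'$ for large~$|z|$, with $c>0$.

\emph{Step 2: discretization.} Now $p(z)=c'+\int\log|z-\zeta|\,d\mu(\zeta)$, where $\mu$ has compact support and mass~$c$. Approximate $\mu$ weakly by sums of $j$ atoms of mass $c/j$ in a fixed disk. This gives polynomials $P_j$ such that $p_j:=(c/j)\log|P_j|\to p$ in $L^1_{\rm loc}$, and $p_j-p\to0$ uniformly near infinity. The averages of $p_j$ over any disk centered at~$1$ converge to a number that is at least~$p(1)$. So there are $z_j\to1$ with $\liminf p_j(z_j)\ge p(1)$. Replacing $P_j(z)$ by $P_j(z_jz)$, we may assume that $z_j=1$.

Fix $\delta>0$. We claim that for large~$j$ the circular means of $(p_j-\delta)_+$ are at most $(1+\delta)S$. On any interval $[r',\infty)$ with $S(r')>0$ this holds because the means of $(p_j)_+$ converge to~$\bar p$ uniformly there. If $S(0+)>0$, choose $r'$ with $S(r')<(1+\delta)S(0+)$, and use monotonicity for $r<r'$. If $S(0+)=0$ then $p=0$ on $|z|\le r_0$. (For $r_0>0$, the boundary is included because a disk is not thin at its boundary points~\cite[Sec.~3.8]{Ransford}.) By upper semicontinuity, $p<\delta$ on a closed disk of radius $r'>r_0$. By Lemma~\ref{lem:compact}, $(p_j-\delta)_+$ vanishes on this disk for large~$j$. The claim follows.

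The real polynomial $P(z):=e^{-2j\delta/c}P_j(z)\overline{P_j(\bar z)}$ and $q:=2j(1+\delta)/c$ therefore give an admissible function $q^{-1}\log^+|P|$, with $q^{-1}\log|P(1)|=(p_j(1)-\delta)/(1+\delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:exact}]
Thm.~\ref{thm:main} gives one inequality. If $\Psi(S)=0$ then equality holds for $\dot x=-\alpha x$, $y=0$, $x\in\R^k$. Otherwise, fix $\varepsilon\in(0,\Psi(S))$ and take $P,q$ from Lemma~\ref{lem:poly}, so $|P(1)|>1$. Multiplying $P$ by a constant slightly smaller than one, we may assume that the set $\{|P|=1\}$ contains neither the origin nor a zero of~$P'$. If $S(0+)=0$, we may also assume that $|P|<1$ on $|z|\le r_0$.

For a large integer~$N$ let $F:=P^N-1$ and $a:=F(0)$, so $|a|\ge1/2$. We construct a loop that multiplies one state by about $F(1)$ in each period. Below, $C$ denotes constants that do not depend on $N$ or~$r$.

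\emph{Step 1: a nearly normal realization of~$F$.} The zeros $z_1,\dots,z_\nu$ of~$F$, where $\nu=N\deg P$, lie on $\{|P|=1\}$ and satisfy $|F'(z_j)|\ge N/C$. Partial fractions give
\[
\frac1{F(z)}=\frac1a+z\sum_{j=1}^\nu\frac{\beta_j}{1-z/z_j},\qquad\beta_j:=\frac{-1}{z_j^2F'(z_j)},\qquad\sum_j|\beta_j|\le C.
\]
Group conjugate terms into real $2\times2$ blocks. The sum becomes $c_0^\T(I-zD_0)^{-1}b_0$, where $D_0$ is a real normal matrix with eigenvalues $1/z_j$, and $|b_0|^2=|c_0|^2=\sum_j|\beta_j|$. Define
\[
b:=ab_0,\qquad c:=-ac_0,\qquad D:=D_0-ab_0c_0^\T,\qquad\Gamma_r:=\begin{bmatrix}a&c^\T\\rb&rD\end{bmatrix}.
\]
The formulas for a rank-one update give $\det(I-zD)=(F(z)/a)(a/F(z))=1$, so $D$ is nilpotent. They also give
\be\label{eq:real}
c_0^\T(I-zD)^{-1}=\frac{F(z)}a\,c_0^\T(I-zD_0)^{-1},\qquad F(z)=a+zc^\T(I-zD)^{-1}b.
\ee
The matrix $\Gamma_r$ differs from $0\oplus rD_0$ by a rank-one matrix of norm at most $C|a|(1+r)$. By Jensen's formula, $\V(rD_0)+\log|a|$ is the mean of $\log|F|$ on $|z|=r$, and this is at most $NqS(r)+\log2$. Hence~\eqref{eq:rank} yields
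\be\label{eq:gate}
\V(\Gamma_r)\le NqS(r)+C+\log^+r\quad\text{for all }r>0.
\ee

\emph{Step 2: small values of~$r$.} If $S(0+)>0$, set $r_1:=0$, $\kappa:=1$ and skip this step. Otherwise, choose $r_0<r_1<r_2$ such that $|P|<1$ on $|z|\le r_2$. Then $|F|\le2$ on this disk, and $r_2\|D_0\|$ is below one uniformly in~$N$. So there is a constant $C_1$ such that
$r_2^2D^\T D\preceq I+C_1c_0c_0^\T$.
Define
\[
R:=I+C_1\sum_{j\ge0}r_2^{2j}(D^\T)^jc_0c_0^\T D^j.
\]
Then $r_2^2D^\T RD\preceq R$. Parseval's identity on $|z|=r_2$ and~\eqref{eq:real} give $\operatorname{tr}(R-I)\le C$.

Replace $\Gamma_r$ by $(\kappa\oplus R^{1/2})\Gamma_r(\kappa\oplus R^{-1/2})$, with $\kappa\in(0,1]$, and keep the names $a,b,c,D$ for the new entries. This increases $\V$ by at most $\frac12\log\det R\le C$, so~\eqref{eq:gate} still holds. The new $D$ is nilpotent with $\|D\|\le1/r_2$, and the new realization represents $\kappa^2F$. Since $\|\Gamma_{r_1}\|\le r_1/r_2+C\kappa$, we can fix $\kappa$, independently of~$N$, such that $\|\Gamma_r\|\le\|\Gamma_{r_1}\|<1$ for $r\le r_1$.

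\emph{Step 3: a periodic differential equation.} After an orthogonal change of basis, $D$ is strictly lower triangular. After changing the signs of $a$ and~$c$ if needed, $a>0$. These operations preserve the singular values of~$\Gamma_r$ and the modulus of the realized function.

Let $T_0:=(1+\varepsilon)Nq$ and $\delta>0$. Consider a $T_0$-periodic system with state $(x,\xi)\in\R\times\R^\nu$ and scalar input and output. Each period consists of three phases.
\begin{enumerate}
\item The input and output matrices are zero, and the state is mapped to $(x,\delta\xi)$.
\item Let $e_1,\dots,e_\nu$ be smooth functions with unit $L_2$ norm and disjoint supports, arranged in this order inside the phase. The dynamics is
\[
\dot x=0,\qquad\dot\xi_j=e_j(t)u,\qquad y=\sum_je_j(t)\big(b_jx+(D\xi)_j\big).
\]
\item The input and output matrices are zero, and the state is mapped to $(ax+c^\T\xi,\delta\xi)$.
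\end{enumerate}
The maps in the first and third phases have positive determinants, so they are transition matrices of smooth linear equations whose coefficients vanish near the endpoints.

Let $\hat u,\hat y\in\R^\nu$ be the coefficients of $u,y$ with respect to the~$e_j$. As $D$ is strictly lower triangular, $(D\xi)_j$ has reached its final value before $e_j$ is switched on. Thus, one period maps $(x,\xi,u)$ to $(x^+,\xi^+,y)$, where
\[
\begin{bmatrix}x^+\\r\hat y\end{bmatrix}=\Gamma_r\begin{bmatrix}x\\\hat u+\delta\xi\end{bmatrix},\qquad\xi^+=\delta(\hat u+\delta\xi),\qquad y=\sum_j\hat y_je_j.
\]
The one-period operator $M_r$ at rate zero therefore has rank at most $\nu+1$, and $\sigma_j^2(M_r)\le(1+\delta^2)(\sigma_j^2(\Gamma_r)+\delta^2)$. For small~$\delta$ we get $\V(M_r)\le\V(\Gamma_r)+1$ for all~$r$, and $\V(M_r)=0$ for $r\le r_1$. By subadditivity in time, $\chi(r)=0$ for $r\le r_1$, and
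\[
\chi(r)\le\frac{S(r)}{1+\varepsilon}+\frac{C+\log^+r}{T_0}\quad\text{for all }r.
\]
The ratio $(1+\log^+r)/S(r)$ is bounded on $(r_1,\infty)$. Hence $\chi\le S$ when $N$ is large.

With $u=y$, the monodromy matrix tends to $\diag(\pm\kappa^2F(1),0,\dots,0)$ as $\delta\to0$. For small $\delta$ its spectral radius is at least $\kappa^2|F(1)|/2$. Append $k-1$ decoupled constant states, which does not change~$\chi$, and subtract $\alpha I$ from the drift matrix. The resulting loop has $\chi\le S$ at rate~$\alpha$, and
\[
\Lambda_k+k\alpha\ge\frac{\log(\kappa^2|F(1)|/2)}{(1+\varepsilon)Nq}\ \xrightarrow{N\to\infty}\ \frac{\log|P(1)|}{(1+\varepsilon)q}>\frac{\Psi(S)-\varepsilon}{1+\varepsilon}.
\]
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{IEEEproof}

\subsection{Closed-form expressions}
We now evaluate $\Psi$ for two classes of profiles. Call $(h,\gamma)$ \emph{regular} if
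\be\label{eq:regular}
(\omega^2+h^2)\gamma(\omega)\text{ is nondecreasing, and }\gamma(\omega)=O(1/\omega)\text{ as }\omega\to\infty.
\ee
For $h=0$, the first condition limits the roll-off to 40~dB per decade. For a regular profile and $\re\zeta>0$, define
\be\label{eq:K}
K_0(\zeta):=\exp\Big(\frac2\pi\int_0^\infty\frac{\zeta\log\gamma(\omega)}{\zeta^2+\omega^2}\,d\omega\Big),\qquad K(\zeta):=\frac{\zeta+h}{\zeta-h}K_0(\zeta).
\ee
Thus $K$ is the minimum-phase transfer function with magnitude~$\gamma$, in which all the open-loop instability is collected in one pole at~$h$.

\begin{Theorem}\label{thm:formula}
Let $S:=S_{h,\gamma}$.
\begin{enumerate}
\item[(a)] If the profile is regular then $K$ is strictly decreasing on $(h,\infty)$, and
\[
\Psi(S)=\sigma_*:=\inf\{\sigma>h:K(\sigma)<1\}.
\]
In particular, $\Psi(S)<k\alpha$ iff $k\alpha>h$ and~\eqref{eq:intro} holds.
\item[(b)] For any profile such that $\log(1+\gamma)$ is integrable,
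\be\label{eq:steep}
\Psi(S)\le h+\frac1\pi\int_0^\infty\log(1+\gamma(\omega))\,d\omega.
\ee
Equality holds if $\pi h+\int_0^\infty\log|1-r\gamma(\omega)|\,d\omega\ge0$ for all $r>0$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
(a) Let $\mathcal Q:=\{\re\zeta>0,\ \im\zeta>0\}$, and write $L:=-\log K=\tau+i\theta$, with $L$ real on $(h,\infty)$. The function $\log|K_0|$ is the Poisson integral of $\log\gamma(|\omega|)$. Hence $K(\zeta)\to0$ as $\zeta\to\infty$. Also, as $\sigma\downarrow0$ we have $\tau(\sigma+i\omega)\to-\log\gamma(|\omega|)$ in $L^1_{\rm loc}$, and locally uniformly for $\omega\ne0$.

\emph{Step 1: the phase.} The function $K_1(\zeta):=(\zeta+h)^2K_0(\zeta)$ is given by the first formula in~\eqref{eq:K}, with $\gamma$ replaced by $(\omega^2+h^2)\gamma$. For $\zeta\in\mathcal Q$, the integral $\int_0^a\zeta(\zeta^2+\omega^2)^{-1}d\omega=\arctan(a/\zeta)$ has a negative imaginary part. Integrating by parts and using the two monotonicity assumptions gives $\arg K_0\le0\le\arg K_1$. Therefore
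\[
0\le\arg(\zeta-h)-\arg(\zeta+h)\le\theta(\zeta)\le\arg(\zeta^2-h^2)<\pi.
\]
As $\theta$ is harmonic and nonconstant, $0<\theta<\pi$ in~$\mathcal Q$. It vanishes on $(h,\infty)$, so Hopf's lemma gives $L'>0$ there. This proves that $K$ is strictly decreasing. Since $|\log\gamma(\omega)|\le\mathrm{const}+2|\log\omega|$, we also have $L(\zeta)=O(1+|\log|\zeta||+|\log|\zeta-h||)$ in~$\mathcal Q$.

\emph{Step 2: comparison.} Define the harmonic function
\[
Y(\zeta):=\frac1\pi\im\Big(\zeta L(\zeta)-\int_h^\zeta L(s)\,ds\Big).
\]
Integrating along the real axis and then vertically gives
\be\label{eq:Y}
\pi Y(\sigma+i\omega)=\sigma\theta(\sigma+i\omega)+\pi(h-\sigma)_++\int_0^\omega\big(\tau(\sigma+i\omega)-\tau(\sigma+i\nu)\big)d\nu.
\ee
Let $p$ be admissible. Since $p\ge0$, we have $p^\star(\tau+i\theta)\le\bar p(e^\tau)\le S(e^\tau)$. By Lemma~\ref{lem:star} and Step~1, $U:=p^\star\circ L-Y$ is subharmonic in~$\mathcal Q$. We check that $\limsup U\le0$ on the three parts of the boundary.
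\begin{itemize}
\item On $(h,\infty)$ we have $\theta=0$, so both terms of $U$ vanish.
\item On $(0,h)$ we have $\theta=\pi$, and~\eqref{eq:Y} gives $Y=h$. Here $|K(\sigma)|=K_1(\sigma)/(h^2-\sigma^2)\ge\gamma(0+)$, because $K_1(\sigma)\ge h^2\gamma(0+)$. Thus $S(e^\tau)=h$.
\item At $i\omega$, with $\omega>0$, we have $e^\tau=1/\gamma(\omega)$, and~\eqref{eq:Y} gives $Y=h+\frac1\pi\int_0^\omega\log\frac{\gamma(\nu)}{\gamma(\omega)}d\nu=S(e^\tau)$.
\end{itemize}
Near the remaining points $0$ and~$h$, the function $\tau$ is bounded above and $Y$ is bounded, so $U$ is bounded above.

As $\zeta\to\infty$, $|K_1(\zeta)|$ tends to $\lim_{\omega\to\infty}\omega^2\gamma(\omega)\in(0,\infty]$. If this limit is infinite then $e^\tau=o(|\zeta|^2)$, and $S(r)=O(r)$ by~\eqref{eq:regular}. If it is finite then $e^\tau=O(|\zeta|^2)$ and $S(r)=O(\sqrt r)$. Also, $Y=O(|\zeta|\log|\zeta|)$. In both cases $U\le o(|\zeta|^2)$, and the Phragm\'en--Lindel\"of principle for a quadrant yields $U\le0$.

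Fix $\sigma>\sigma_*$. Near $\sigma$ the map $L$ is conformal, and the derivative of $\zeta L-\int L$ with respect to~$L$ is~$\zeta$. Thus $U\le0$ gives
\[
p^\star(L(\sigma)+i\theta)\le\sigma\theta/\pi+O(\theta^2)\quad\text{as }\theta\downarrow0.
\]
Dividing by $\theta/\pi$ and passing to the limit shows that $p\le\sigma$ almost everywhere on the circle $|z|=1/K(\sigma)>1$. Hence $p(1)\le\sigma$, and $\Psi(S)\le\sigma_*$.

\emph{Step 3: the reverse inequality.} For small $\varepsilon>0$, let $p_\varepsilon(z):=\sum(\re\zeta-\varepsilon)_+$, where the sum is over the zeros of $\zeta-h-z(\zeta+h)K_0(\zeta)$, with multiplicity. Fix $R$, and take $b>h$ such that $R|K(\zeta)|<1$ for $|\zeta|\ge b$. Apply Littlewood's form of Jensen's formula~\cite[Sec.~3.8]{Titchmarsh} to $1-zK$ on $[\varepsilon,b]\times[-b,b]$. For $|z|<R$ this gives
\[
p_\varepsilon(z)=(h-\varepsilon)_++\frac1{2\pi}\int_{-b}^b\log|1-zK(\varepsilon+i\omega)|\,d\omega+H(z),
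\]
where $H$, the contribution of the other three sides, is harmonic and $H(0)=0$. So $p_\varepsilon$ is subharmonic, and
\[
\bar p_\varepsilon(r)=(h-\varepsilon)_++\frac1{2\pi}\int_{-\infty}^\infty\log^+|rK(\varepsilon+i\omega)|\,d\omega\ \longrightarrow\ S(r)\quad\text{as }\varepsilon\downarrow0.
\]
Since $p_\varepsilon\ge0$ increases as $\varepsilon$ decreases, every $p_\varepsilon$ is admissible. If $\sigma_*>0$ then $K(\sigma_*)=1$, so $p_\varepsilon(1)\ge\sigma_*-\varepsilon$. Hence $\Psi(S)\ge\sigma_*$.

(b) Let $p$ be admissible, with Riesz measure~$\mu$. Then $\bar p(r)=p(0)+\int\log^+(r/|\zeta|)\,d\mu(\zeta)$. The identity $\int_0^\infty\log^+(rx)(1+r)^{-2}dr=\log(1+x)$ gives
\be\label{eq:riesz}
p(0)+\int\log\Big(1+\frac1{|\zeta|}\Big)d\mu(\zeta)=\int_0^\infty\frac{\bar p(r)\,dr}{(1+r)^2}\le h+\frac1\pi\int_0^\infty\log(1+\gamma)\,d\omega.
\ee
Thus $\tilde p(z):=p(0)+\int\log|1-z/\zeta|\,d\mu(\zeta)$ is subharmonic and at most $o(|z|)$. The harmonic function $p-\tilde p$ is at least $-o(|z|)$ and vanishes at the origin, so $p=\tilde p$. Now~\eqref{eq:riesz} implies~\eqref{eq:steep}.

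Finally, $h+\frac1\pi\int_0^\infty\log|1+z\gamma(\omega)|\,d\omega$ is subharmonic with circular means~$S$, and its minimum on $|z|=r$ is at $z=-r$. Under the stated condition it is admissible, and it attains the bound.
\end{IEEEproof}

\begin{Remark}\label{rem:power}
Let $h=0$ and $\gamma(\omega)=\ell\omega^{-\rho}$. For $1\le\rho\le2$ the profile is regular, with $K(\zeta)=\ell\zeta^{-\rho}$. For $\rho\ge2$ equality holds in~\eqref{eq:steep}, since $\int_0^\infty\log|1-\omega^{-\rho}|\,d\omega=\pi\cot(\pi/\rho)\ge0$. Therefore
\[
\Psi=\ell^{1/\rho}\quad(1\le\rho\le2),\qquad\Psi=\frac{\ell^{1/\rho}}{\sin(\pi/\rho)}\quad(\rho\ge2).
\]
In particular, the formula in~(a) is false without the roll-off condition. The two regimes correspond to those in Paley's problem on entire functions of order~$1/\rho$~\cite{Govorov}.
\end{Remark}

\section{Applications}

\subsection{A frequency-domain test for Lurie systems}
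Consider an LTI plant $(A,B,C)$ with transfer function $G\not\equiv0$. Fix $\alpha>0$, let $h:=\sum_i(\re\lambda_i(A)+\alpha)_+$, and let $\gamma\ge\gamma^*$ be such that $(h,\gamma)$ is regular. If $G$ has no pole on $\re s=-\alpha$, one may take
\[
\gamma(\omega):=\sup_{0<\nu\le\omega}\gamma^*(\nu)\frac{\nu^2+h^2}{\omega^2+h^2}.
\]

\begin{Corollary}\label{cor:lurie}
Let $K$ be as in~\eqref{eq:K}. If
\be\label{eq:test}
k\alpha>h\quad\text{and}\quad\ell K(k\alpha)<1,
\ee
then the feedback connection of the plant with any block of gain~$\ell$ at rate~$\alpha$ is $k$-contracting. This includes every $u=-\Phi(t,y)$ with $\|\partial\Phi/\partial y\|\le\ell$. If $G$ is scalar and $G(s)=K(s+\alpha)$, then~\eqref{eq:test} is also necessary for $k$-contraction with all such blocks, dynamic ones included.
\end{Corollary}

\begin{IEEEproof}
By Prop.~\ref{prop:rules}, the open loop has profile $(h,\ell\gamma)$, so sufficiency follows from Thms.~\ref{thm:main} and~\ref{thm:formula}. If~\eqref{eq:test} fails then $\ell K(\sigma)=1$ for some $\sigma\ge k\alpha$. Use the feedback $u=\ell y$, together with $k-1$ decoupled states that decay at rate~$\alpha$. When $G(s)=K(s+\alpha)$, the closed loop has the $k$ eigenvalues $\sigma-\alpha,-\alpha,\dots,-\alpha$, and their sum is nonnegative.
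\end{IEEEproof}

The test amounts to sorting a singular value plot and computing one integral. The same plot serves all values of~$k$. It does not require $\ell\|G(i\omega-\alpha)\|<1$: a high peak is allowed if it is narrow enough.

\begin{Remark}
If $K$ is rational, the threshold for $k=2$ is also sharp for excluding oscillations in time-invariant Lurie systems with this profile. Fix $\omega_0>\alpha$, and take a minimal realization of the band-pass plant $G(s):=K(\zeta+\omega_0^2/\zeta)$, where $\zeta:=s+\alpha$. The set $\{\omega>0:|\omega-\omega_0^2/\omega|<\nu\}$ has length~$\nu$, so the sorted gain is~$\gamma$. Poles with $\re\zeta>0$ occur only for $h>0$, and are then the roots of $\zeta^2-h\zeta+\omega_0^2$. So the plant has profile $(h,\gamma)$. If $\ell K(2\alpha)=1$, the feedback $u=\ell y$ produces the eigenvalues $\pm i(\omega_0^2-\alpha^2)^{1/2}$, and hence nonconstant periodic solutions.
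\end{Remark}

\subsection{Networked systems}
Consider finitely many nonlinear nodes, each with bounded Jacobians and no feedthrough. Their stacked inputs and outputs are coupled by $u=-\Phi(t,y)$, with $\|\partial\Phi/\partial y\|\le1$. Suppose that the nodes outside a set~$\mathcal W$ have gain $\ell<1$ at a rate $\alpha>0$. The nodes in $\mathcal W$ may have a large gain or be unstable. Prop.~\ref{prop:rules}, Thm.~\ref{thm:main} and~\eqref{eq:simple} with $r=1/\ell$ give the following result.

\begin{Corollary}
The network is $k$-contracting if
\[
\frac{1+\ell}{1-\ell}\sum_{i\in\mathcal W}\chi_i(1/\ell)<k\alpha.
\]
\end{Corollary}

Each node in $\mathcal W$ contributes one number that can be computed locally. The condition does not depend on the number of the remaining nodes, on their orders, or on the coupling graph.

\subsection{A biochemical control circuit}
Consider the chain
\be\label{eq:chain}
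\dot x_1=-d_1(x_1)+u,\qquad\dot x_i=-d_i(x_i)+x_{i-1},\quad i=2,\dots,n,
\ee
with $n\ge2$, where $u$ is produced from $x_n$ by a regulator. Ref.~\cite{OSM} studied the case of a memoryless regulator. We allow any nonlinear block, for example a signaling pathway for which only a gain bound is known.

\begin{Corollary}\label{cor:chain}
Suppose that $d_i'\ge c>0$ for all~$i$, and that the regulator has gain~$\ell$ at rate~$c$. Then
\be\label{eq:chainbound}
\Lambda_k\le\frac{\ell^{1/n}}{\sin(\pi/n)}-kc,
\ee
so the circuit is $k$-contracting if $\ell<(kc\sin(\pi/n))^n$. If $n$ is even and $k\ge n/2$, equality holds in~\eqref{eq:chainbound} for a linear circuit in this class.
\end{Corollary}

\begin{IEEEproof}
By Prop.~\ref{prop:rules} with $\alpha=c$, the open loop has profile $(0,\ell\omega^{-n})$. Thm.~\ref{thm:main} and Remark~\ref{rem:power} give~\eqref{eq:chainbound}.

For even~$n$, take $d_i(x_i)=cx_i$ and $u=\pm\ell x_n$. The eigenvalues are $-c+\ell^{1/n}\zeta$, where $\zeta^n=\pm1$. Choose the sign so that no root~$\zeta$ is imaginary. Then $n/2$ roots have a positive real part, and their sum is $1/\sin(\pi/n)$. Adding $k-n/2$ decoupled regulator states that decay at rate~$c$ gives equality.
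\end{IEEEproof}

When $\inf d_i'=c$ for all~$i$, the condition in~\cite[Cor.~1]{OSM} is $c>\max\{1,\ell\}$, whatever the value of~$k$. In Corollary~\ref{cor:chain} the permitted gain grows like~$k^n$. For $n=4$ and $k=2$, the exact threshold for the class is $\ell<4c^4$.

The dissipation terms need not be increasing. The example in~\cite{OSM} has $n=3$, $d_1'\ge-1$, $d_2'=d_3'=3$, and a memoryless regulator with slope at most~$1/4$. Take $\alpha=3$, and any regulator with gain~$\ell$ at this rate. Prop.~\ref{prop:rules} gives the profile
\[
h=4,\qquad\gamma(\omega)=\frac{\ell}{\omega^2\sqrt{\omega^2+16}}\le\frac{\ell}{4\omega^2}.
\]
By~\eqref{eq:steep}, $\Psi\le4+\sqrt\ell/2$, so the circuit is $2$-contracting for every $\ell<16$. No test based on these derivative bounds can reach $\ell=24$, since $d_1(x_1)=-x_1$ and $u=-24x_3$ give the characteristic polynomial $(s+5)(s^2+3)$.

\section{Conclusion}
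We assigned to every nonlinear block a scalar characteristic that behaves well under interconnection, and bounded the growth of closed-loop $k$-volumes in terms of it. Under the convexity and growth assumptions of Thm.~\ref{thm:exact}, the bound is the exact worst case over time-varying loops. For regular gain profiles it reduces to evaluating a scalar minimum-phase transfer function at the point~$k\alpha$.

Several questions remain open: (1)~Is there a closed form for $\Psi$ outside the two classes in Thm.~\ref{thm:formula}? (2)~The loops constructed in Thm.~\ref{thm:exact} are periodic. What is the worst case among time-invariant loops when the profile is not regular? (3)~Exactness was proved for one rate~$\alpha$ at a time. How much can be gained by using the characteristics at several rates jointly?

\end{document}
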